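# Limits to the Blessing of Dimensionality in Adaptive Stereographic MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stereographic MCMC moves a target on $\mathbb R^d$ onto the sphere, and in favourable cases its cost does not grow with $d$. To reach such cases, Bell, Łatuszyński and Roberts adapt the projection for three algorithms: the Stereographic Random Walk (SRW), Slice Sampler (SSS) and Bouncy Particle Sampler (SBPS).

We show how much such tuning can achieve for positive continuous targets. In stationarity, averages of bounded functions under the SSS, or a suitably tuned SRW, converge uniformly in the dimension if and only if the targets are contiguous to the Gaussians specified by the parameters. Let $D$ be the relative entropy of the projected target from the uniform law. The worst-case cost of an effective sample is at least of order $\min(d,D)$ steps for the SRW and SSS. For continuously differentiable targets and large $D$ and $d$, it is at least of order $\sqrt{\min(d,D)}$ events for the SBPS. A version of the first bound, with the Bhattacharyya distance in place of $D$, holds for every adaptation rule that uses simultaneously uniformly ergodic kernels and superlinear polynomial lags. Finally, we construct targets on which all three bounds are attained. On one of them the SBPS needs $\mathcal O(\sqrt d)$ gradient evaluations per effective sample, while the SSS needs at least of order $d$ steps for every choice of parameters.

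## 1. Introduction

The cost of estimating expectations by Markov chain Monte Carlo (MCMC) usually increases with the dimension $d$ of the target $\pi$. The stereographic algorithms of Yang, Łatuszyński and Roberts [22] can be an exception. They run on the sphere $\mathbb S^d$, where a suitably scaled multivariate $t$-distribution (MtD) with $d$ degrees of freedom (DoF) becomes uniform. For this target, and for some others, they cross the state space in a bounded number of moves. This is known as the blessing of dimensionality.

The effect depends on the location and scale of the projection. Bell, Łatuszyński and Roberts [3] therefore learn these parameters by adapting increasingly rarely (AIR), and prove laws of large numbers and a CLT for the adaptive SRW, SSS and SBPS. Their theorem does not say how small adaptation can make the asymptotic variance. They give heuristic reasons to expect the blessing for spherically symmetric targets [3, Section 3.1]. They also expect the SBPS to beat the SSS on some targets, but report finding no case in which it repays its computational cost [3, Section 5.2].

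The closest rigorous results concern particular targets or give upper bounds. For smooth iid targets and scalar preconditioners, [22] finds the optimal scaling of the SRW, which points to a cost of order $d$. Milinanni, Farghly and Yang [17] prove polynomial upper bounds on its mixing time from warm starts. Slice sampling on the sphere is uniformly ergodic for bounded densities, with dimension-dependent constants [10, 11], and contracts at a dimension-free rate for the uniform target [20]. For the Euclidean bouncy particle sampler, scaling limits suggest a cost of order $\sqrt d$ for single coordinates [7], but of order $d$ for the log-density [4].

In this paper:

- we characterise the sequences of targets on which the SRW and SSS enjoy the blessing;
- we bound the cost of each of the three algorithms from below by a relative entropy, with no assumption on the shape or tails of the target;
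- we find one statistic which is slow for the SRW and SSS at all parameters, and deduce a lower bound for AIR schemes whose parameters need not converge;
- we construct targets attaining all the bounds, on which the SBPS is quadratically cheaper than the best SSS.

Relative entropy plays a similar role for importance sampling, where the required sample size is exponential in it [6].

Section 2 describes the algorithms and Section 3 states the results. Section 4 contains the main argument, and Section 5 applies it to product and spherically symmetric targets. The lower bound for the SBPS and the construction are in the appendices.

## 2. Stereographic MCMC

Throughout, $d\ge2$, $n=d+1$, and $\pi$ is a positive continuous probability density on $\mathbb R^d$. The letters $c,C$ denote positive absolute constants which may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. Matrix norms are Frobenius norms unless marked otherwise.

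### 2.1. The Stereographic Projection

For $\gamma=(\mu,\Sigma)$, with $\Sigma$ positive definite, we identify $z\in\mathbb S^d$ with
$$x=\mu+\Sigma^{1/2}\frac{z_{1:d}}{1-z_{n}}.$$
The uniform probability measure $\omega$ on $\mathbb S^d$ corresponds to the MtD with $d$ DoF,
$$q_\gamma(x)\propto\big(1+\|\Sigma^{-1/2}(x-\mu)\|^2\big)^{-d}.$$
The target has density $\pi_\gamma=\pi/q_\gamma$ with respect to $\omega$. We put $\ell=\log\pi_\gamma$ and
$$D_\gamma=\mathbb E_\pi\,\ell,\qquad H_\gamma=-\log\int\sqrt{\pi q_\gamma}\,dx,\qquad H=\inf_\gamma H_\gamma .$$
Thus $D_\gamma$ is a relative entropy and $H_\gamma$ a Bhattacharyya distance. Jensen's inequality gives $2H_\gamma\le D_\gamma$.

Recall that $(P_d)$ is *contiguous* to $(Q_d)$, written $P_d\triangleleft Q_d$, if $Q_d(A_d)\to0$ implies $P_d(A_d)\to0$. Let $\gamma_0=(0,dI_d)$, let $\phi_d$ be the standard Gaussian density, and put $s=\|x\|^2/d$. Then
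$$\frac{q_{\gamma_0}}{\phi_d}=r_d\exp\Big(d\Big[\frac{s-1}2-\log\frac{1+s}2\Big]\Big)$$
for a constant $r_d$. The exponent lies in $[0,d(s-1)^2/2]$, so
$$r_d\le q_{\gamma_0}/\phi_d\le r_d\,e^{d(s-1)^2/2},\qquad r_d\le1. \tag{2.1}$$
Since $d(s-1)^2$ is tight under both laws, $\inf_d r_d>0$ and the two sequences are mutually contiguous. After an affine map, it follows that
$$\pi_d\triangleleft\mathcal N(\mu_d,\Sigma_d/d)\iff\lim_{L\to\infty}\limsup_{d\to\infty}\pi_d(\ell>L)=0. \tag{2.2}$$

### 2.2. Markov Processes on the Sphere

A step of the SRW or SSS from $Z$ draws a uniform unit vector $V\perp Z$ and a level $T\sim U(0,\pi_\gamma(Z))$. The *slice* is the part of the great circle $Z_\theta=Z\cos\theta+V\sin\theta$ on which $\pi_\gamma>T$. The step moves to $Z'=Z_\Theta$ for some $\Theta\in(-\pi,\pi]$. We write $V'=V\cos\Theta-Z\sin\Theta$.

The SRW with step size $h$ proposes the angle $\pm\arctan(h\chi_d)$, with a fair sign and an independent chi variable $\chi_d$. It accepts if the proposal is in the slice, and otherwise sets $\Theta=0$.

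The SSS uses the shrinkage procedure [3, Algorithm 2], which we realise as follows. Points fall on the circle as a Poisson process of unit rate per unit angle and time. The bracket is initially the whole circle, and points outside the current bracket are ignored. A point in the bracket is returned if it lies in the slice. Otherwise it cuts the bracket, and the piece containing $Z$ is kept.

We use three properties of these steps.

**(P1)** Given the circle and the level, both moves are reversible with respect to arc length on the slice. This is clear for the SRW and is proved in [10] for the SSS. Hence both chains are $\pi$-reversible, and if $Z\sim\pi_\gamma$ then $(Z',V',T)$ has the same law as $(Z,V,T)$.

**(P2)** Given $(Z,V,T)$, the SSS angle has density at most $2|\theta|^{-1}\mathbf 1(\pi_\gamma(Z_\theta)>T)$. Indeed, a point can be returned only if one of the two arcs joining it to $Z$ contains no earlier point, and
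$$\int_0^\infty\big(e^{-s|\theta|}+e^{-s(2\pi-|\theta|)}\big)ds\le 2/|\theta|.$$

**(P3)** Two starting points joined by an arc inside the slice give the same SSS output when run with the same Poisson points, because no cut falls on that arc.

For the SBPS we assume that $\pi$ is continuously differentiable. The particle follows great circles at unit speed. At rate $(-v\cdot\nabla\ell)_+$ its velocity $v$ is reflected in the hyperplane orthogonal to $\nabla\ell$, and at rate $\lambda_{\rm ref}$ it is resampled uniformly. All derivatives on the sphere are intrinsic.

### 2.3. Measuring the Cost

Let $\widehat f_t$ be the average of $f$ over a run of length $t$. For a stationary run, define
$$e(t)=\sup_{|f|\le1}\operatorname{Var}(\widehat f_t),\qquad \tau=\sup_{t,f}\frac{t\operatorname{Var}(\widehat f_t)}{\operatorname{Var}_\pi f},$$
where the second supremum is over all run lengths and all bounded $f$ of positive variance. A sequence of samplers, indexed by $d$, is *dimension-free* if
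$$\lim_{t\to\infty}\limsup_{d\to\infty}e(t)=0.$$
This is our formal version of the blessing of dimensionality.

The *cost of an effective sample* is $\mathcal C=\tau$ for the SRW and SSS. We count an SSS step as one unit, although it may use several density evaluations. For the SBPS we count events, so $\mathcal C=(\lambda_{\rm ref}+b)\tau$, where $b$ is the stationary bounce rate. If the SBPS has no stationary version that stays in $\mathbb R^d$ and does not explode, we set $\mathcal C=\infty$.

For the SRW and SSS, let $\mathcal E(f)=\frac12\mathbb E\|f(Z')-f(Z)\|^2$ with $Z\sim\pi_\gamma$, and let $\kappa=\sup_f\operatorname{Var}_\pi f/\mathcal E(f)$. The spectral theorem gives $\tau=\max(1,2\kappa-1)$. Using also $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, we get
$$\kappa\le\mathcal C\le2\kappa,\qquad \operatorname{Var}(\widehat f_t)\ge\operatorname{Var}_\pi f-t\,\mathcal E(f). \tag{2.3}$$

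## 3. Limits of Stereographic Algorithms

### 3.1. Fixed Parameters

**Theorem 3.1** (Characterisation of the Blessing). *For positive continuous targets $\pi_d$ and parameters $\gamma_d=(\mu_d,\Sigma_d)$, the following are equivalent:*

1. *$\pi_d\triangleleft\mathcal N(\mu_d,\Sigma_d/d)$;*
2. *the SSS is dimension-free;*
3. *the SRW with $h=1$ is dimension-free;*
4. *the SRW is dimension-free for some step sizes $h_d$.*

Tuning can therefore deliver the blessing for these two algorithms exactly when the targets are contiguous to some sequence of Gaussians. The next result quantifies the loss in other cases.

**Theorem 3.2** (Entropy Lower Bounds). *Let $\pi$ be positive and continuous, and let $\gamma$ be arbitrary.*

*(a) For the SSS, and for the SRW with any step size,*
$$\mathcal C\ge c\min(d,D_\gamma).$$
*Moreover, $e(t)\ge c$ whenever $1\le t\le c\min(d,H_\gamma)$.*

*(b) If $\pi$ is continuously differentiable, then for the SBPS with any refreshment rate,*
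$$1+\mathcal C\ge c\sqrt{\min(d,D_\gamma)}.$$

The bound on $e(t)$ shows that, when $H_\gamma$ is large, the obstruction affects estimation to a fixed absolute accuracy. It does not arise only from rare regions of the state space.

### 3.2. Arbitrary Adaptation

Theorem 3.2 leaves open the possibility that a scheme does better by alternating between parameters whose slow functions differ. We rule this out with a statistic that depends only on $\pi$.

If a random vector in $\mathbb R^n$ gives no mass to any proper linear subspace, then some invertible linear map makes its direction isotropic. This is the existence of Tyler's scatter functional [21, 9]. Applied to $(X,1)$ with $X\sim\pi$, it gives an invertible matrix $\Lambda$ such that
$$y(x)=\frac{\Lambda(x,1)}{\|\Lambda(x,1)\|},\qquad F(x)=y(x)y(x)^T,\qquad \pi(F)=I_n/n. \tag{3.1}$$
The entries of $F$ are normalised second moments, and need no moment assumptions. Their variances sum to $d/n$, so independent sampling gives $t\,\mathbb E\|\widehat F_t-\pi(F)\|^2<1$.

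An AIR scheme uses one kernel throughout its $k$th epoch, which has deterministic length $t_k$. It then chooses the next kernel as an arbitrary function of the past.

**Assumption 3.3.** The lags satisfy $t_k=\Theta(k^\beta)$ with $\beta>1$. The available kernels are SRW or SSS kernels for $\pi$, and are simultaneously uniformly ergodic: for some $K<\infty$ and $r<1$, each satisfies $\|P^j(x,\cdot)-\pi\|_{\rm TV}\le Kr^j$ for all $x$ and $j$.

These are the lags for which [3] proves a CLT. The ergodicity condition is derived there from a compact parameter set and a tail bound [3, Lemmas 4.1 and 4.2].

**Theorem 3.4** (Lower Bound for AIR Schemes). *Under Assumption 3.3, for every adaptation rule and every initial state,*
$$\liminf_{t\to\infty}\;t\,\mathbb E\|\widehat F_t-\pi(F)\|^2\ge c\min(d,H)-1.$$

The constant $c$ does not depend on $K$, $r$ or the size of the parameter set.

### 3.3. Sharpness

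**Theorem 3.5** (Targets Attaining the Bounds). *There is an absolute constant $m_0$ such that, for all integers $m_0\le m\le d$, there is a smooth positive target on $\mathbb R^d$ with $H\asymp\inf_\gamma D_\gamma\asymp m$ and*
$$\inf_{\gamma,h}\mathcal C_{\rm SRW}\asymp m,\qquad\inf_\gamma\mathcal C_{\rm SSS}\asymp m,\qquad\inf_{\gamma,\lambda_{\rm ref}}\mathcal C_{\rm SBPS}\asymp\sqrt m .$$
*The target satisfies both tail conditions of [3], namely Assumptions 3.3 and 3.4 of that paper. When $m=d$, the stationary SBPS can be simulated exactly with an expected $\mathcal O(\sqrt d)$ gradient evaluations per effective sample.*

This provides the scenario anticipated in [3], with cost measured in evaluations of the density or its gradient. The upper bound for the SBPS covers all bounded functions.

## 4. Great Circles Through Small Sets

A target with large relative entropy lives mostly on a set of small uniform measure. We show that a random great circle leaves such a set quickly, so that steps are short. We then show that short steps barely change $F$.

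Below, $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^d$. It satisfies $\mathbb E\xi^2=1/d$ and the standard cap bound $\mathbb P(\xi^2>1/2)\le2e^{-d/4}$.

### 4.1. The Length of a Step

Define $A_\theta f(z)=\mathbb Ef(z\cos\theta+V\sin\theta)$, an operator on $L^2(\omega)$. It commutes with rotations, so it acts as a scalar $a_k(\theta)$ on spherical harmonics of degree $k$. Applying it to $(z_1+iz_2)^k$ at the first basis vector gives $a_k(\theta)=\mathbb E(\cos\theta+i\xi\sin\theta)^k$. Hence
$$|a_k(\theta)|\le e^{-k\sin^2\theta/4}+2e^{-d/4},\qquad\sup_{k\ge1}|a_k(\theta)|\le|\cos\theta|+d^{-1/2}. \tag{4.1}$$

We combine (4.1) with hypercontractivity, as Klartag and Regev [12] did for $\theta=\pi/2$.

**Lemma 4.1** (Small Set Expansion). *If $1\le L\le d$ and $\omega(E)\le e^{-L}$, then*
$$\langle\mathbf 1_E,A_\theta\mathbf 1_E\rangle\le4\,\omega(E)\,e^{-L\sin^2\theta/32}.$$

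*Proof.* By [18], the heat semigroup on $\mathbb S^d$ satisfies $\|e^{s\Delta}f\|_2\le\|f\|_{4/3}$ when $e^{2ds}=3$. For $k\le d$, the eigenvalue $k(k+d-1)$ of $-\Delta$ is at most $2kd$. The projection of $\mathbf 1_E$ onto degrees $k\le L/8$ therefore has squared norm at most
$$9^{L/8}\omega(E)^{3/2}\le e^{-L/5}\omega(E).$$
On these degrees use $|a_k|\le1$. By (4.1), the remaining degrees contribute at most $\omega(E)(e^{-L\sin^2\theta/32}+2e^{-d/4})$. ∎

**Lemma 4.2** (Short Steps). *For a stationary step of the SRW or SSS and $1\le L\le d$,*
$$\mathbb E\sin^2\Theta\le\pi(\ell\le2L)+C/L.$$

*Proof.* For the SRW, let $Q$ be the law of the proposed angle. For the SSS, let $Q(d\theta)=2\,d\theta/|\theta|$ on $(-\pi,\pi]$.

The sets $E_s=\{\pi_\gamma>s\}$ satisfy $\omega(E_s)\le1/s$ and $\int_0^\infty\omega(E_s)\,ds=1$. The pair $(Z,T)$ has law $\mathbf 1_{E_s}(z)\,\omega(dz)\,ds$. By (P2) and Lemma 4.1,
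$$\begin{aligned}\mathbb E[\sin^2\Theta;\,T>e^L]&\le\int\sin^2\theta\int_{e^L}^\infty\langle\mathbf 1_{E_s},A_\theta\mathbf 1_{E_s}\rangle\,ds\,Q(d\theta)\\&\le4\int\sin^2\theta\;e^{-L\sin^2\theta/32}\,Q(d\theta).\end{aligned}$$
For the SRW the last integrand is at most $C/L$. For the SSS the last integral is at most $4\int_0^\pi\sin\theta\,e^{-L\sin^2\theta/32}d\theta\le C/L$. Finally, $\mathbb P(T\le e^L)\le\pi(\ell\le2L)+e^{-L}$. ∎

### 4.2. A Statistic Which Is Slow for All Parameters

A short step on the sphere may be long relative to the target, since $\Sigma$ is arbitrary. The next lemma overcomes this using the invariance of cross-ratios under linear maps. Write $\sin(a,b)$ for the sine of the angle between the lines spanned by $a$ and $b$. This is a metric on lines.

**Lemma 4.3** (Slow Statistic). *For the SRW or SSS with any parameters,*
$$\mathcal E(F)\le C\,(\mathbb E\sin^2\Theta+1/d).$$

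*Proof.* Let $y,y'$ be the values of $y(x)$ before and after the step. Then $\mathcal E(F)=\mathbb E\sin^2(y,y')$.

Let $a$ be the unit vector along $\Lambda(\mu,1)$, and let $P$ be the orthogonal projection onto $a^\perp$. Define the linear map
$$Bz=P\Lambda(\Sigma^{1/2}z_{1:d},0).$$
Since $P\Lambda(x,1)=Bz/(1-z_n)$, the vector $u=BZ/\|BZ\|$ equals $Py/\|Py\|$. Thus $\sin(u,y)=|y\cdot a|$ and $\|u-y\|^2\le2(y\cdot a)^2$. By (3.1), for every fixed unit vector $w$,
$$\mathbb E\sin^2(u,y)\le1/d,\qquad\mathbb E(u\cdot w)^2\le6/d. \tag{4.2}$$
The same holds after the step. It therefore suffices to bound $\mathbb E\sin^2(BZ,BZ')$.

Let $\eta$ be a coordinate of an independent uniform point of $\mathbb S^d$, and put
$$W=\eta Z+\sqrt{1-\eta^2}\,V,\qquad W'=\eta Z'+\sqrt{1-\eta^2}\,V'.$$
Then $W$ is uniform on $\mathbb S^d$ and independent of $Z$. By (P1), $W'$ is likewise independent of $Z'$. Let $\epsilon$ be the absolute cosine of the angle between $BZ$ and $BW$, and define $\epsilon'$ from $BZ'$ and $BW'$ in the same way. By (4.2), both have second moment at most $6/d$.

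The vectors $Z,W,Z',W'$ lie in one plane, and the last two are obtained by rotating the first two through $\Theta$. If $B$ is not injective on this plane, then $\sin(BZ,BZ')=0$. Otherwise $B$ multiplies all areas in the plane by the same factor, so
$$\frac{\sin(BZ,BZ')\,\sin(BW,BW')}{\sin(BZ,BW)\,\sin(BZ',BW')}=\frac{\sin^2\Theta}{1-\eta^2}.$$
Hence one of the two factors in the numerator is at most $|\sin\Theta|/\sqrt{1-\eta^2}$.

In the image plane, the lines perpendicular to $BW$ and $BW'$ are at distances $\epsilon$ and $\epsilon'$ from $BZ$ and $BZ'$. The triangle inequality gives $\sin(BZ,BZ')\le\sin(BW,BW')+\epsilon+\epsilon'$. Whichever factor is the smaller, we obtain
$$\sin(BZ,BZ')\le\frac{|\sin\Theta|}{\sqrt{1-\eta^2}}+\epsilon+\epsilon'.$$
Square this and take expectations on $\{\eta^2\le1/2\}$. The complement has probability at most $2/d$. ∎

We can pass from $F$ to a single bounded function using random Fourier features [19].

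**Lemma 4.4** (A Slow Bounded Function). *For the SRW or SSS and $1\le L\le d$,*
$$\mathcal E(F)\le C\big(\pi(\ell\le2L)+1/L\big). \tag{4.3}$$
*The same bound holds for some real function $f$ with $|f|\le1$ and $\operatorname{Var}_\pi f\ge1/10$.*

*Proof.* Lemmas 4.2 and 4.3 give (4.3). Let $f=\cos(\langle\zeta,F\rangle+\upsilon)$, where $\zeta$ is a standard Gaussian matrix and $\upsilon$ is an independent uniform phase. If $r=\|F(x)-F(x')\|^2$, then $r\le2$, and the mean of $(f(x)-f(x'))^2$ is $1-e^{-r/2}\in[0.3r,0.5r]$.

So the mean of $\mathcal E(f)$ is at most $\mathcal E(F)/2$, and the mean of $\operatorname{Var}_\pi f$ is at least $0.3d/n\ge1/5$. As $\operatorname{Var}_\pi f\le1$, it exceeds $1/10$ with probability at least $1/10$. Markov's inequality now gives a suitable realisation. ∎

### 4.3. Proving the Results for the SRW and SSS

We need one more slow function. Since $\ell(Z')>\log T$, the decrease of $\ell$ in one step is dominated by a standard exponential variable. By reversibility,
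$$\mathcal E(\ell)=\mathbb E\big(\ell(Z)-\ell(Z')\big)_+^2\le2. \tag{4.4}$$
For Metropolis algorithms this observation goes back to [5]. We also have $\pi(\ell\le2L)\le e^{L}\int\sqrt{\pi_\gamma}\,d\omega=e^{L-H_\gamma}$, so
$$\pi(\ell\le2L)\le e^{-L}\quad\text{when }L=\min(d,H_\gamma/2). \tag{4.5}$$

*Proof of Theorem 3.2(a).* Since $\mathcal C\ge\max(1,\kappa)$, we may assume that $D_\gamma\ge4$ and $\kappa<\infty$. Applying (4.4) to truncations of $\ell$ gives $\operatorname{Var}_\pi\ell\le2\kappa$. Hence $D_\gamma$ is finite, and Chebyshev's inequality gives $\pi(\ell\le D_\gamma/2)\le8\kappa/D_\gamma^2$. With $L=\min(d,D_\gamma/4)$, (4.3) yields
$$\frac1\kappa\le\frac nd\,\mathcal E(F)\le C\Big(\frac\kappa{D_\gamma^2}+\frac1L\Big).$$
Therefore $\kappa\ge c\min(d,D_\gamma)$.

For the second claim, take $L$ as in (4.5). If $L<1$, the stated range of $t$ is empty. Otherwise Lemma 4.4 and (2.3) give $e(t)\ge1/10-Ct/L$. ∎

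*Proof of Theorem 3.4.* Let $f$ be a centred entry of $F$, and let $P_s$ be the kernel used at step $s$. The functions $g_P=\sum_{j\ge0}P^jf$ are bounded uniformly in $P$ and satisfy $g_P-Pg_P=f$. The number of epochs begun by time $t$ is $k(t)=\mathcal O(t^{1/(1+\beta)})=o(\sqrt t)$. Telescoping within each epoch gives
$$t\widehat f_t=N_t+\mathcal O(k(t)),\qquad N_t=\sum_{s<t}\big[g_{P_s}(X_{s+1})-P_sg_{P_s}(X_s)\big].$$

The increments of the martingale $N_t$ have conditional variances $v_{P_s}(X_s)$, where $v_P=P(g_P^2)-(Pg_P)^2$. These functions are uniformly bounded, and $\pi(v_P)$ is the asymptotic variance $\sigma_f^2(P)$. Applying uniform ergodicity within each epoch, conditionally on the past, we get
$$\mathbb EN_t^2=\sum_{s<t}\mathbb E\sigma_f^2(P_s)+\mathcal O(k(t)).$$
Summing over the entries of $F$, the limit inferior in the theorem is at least $\inf_P\sum_f\sigma_f^2(P)$.

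Fix $P$. The sum $\varrho$ of the spectral measures of the entries has mass $d/n$ and satisfies $\int(1-\lambda)\,d\varrho=\mathcal E(F)$. By Jensen's inequality,
$$\sum_f\sigma_f^2(P)=\int\Big(\frac2{1-\lambda}-1\Big)d\varrho\ge\frac{2(d/n)^2}{\mathcal E(F)}-1.$$
If $H\ge2$, then (4.3) and (4.5) give $\mathcal E(F)\le C/\min(d,H)$. If $H<2$, the claim is trivial. ∎

*Proof of Theorem 3.1.* Suppose first that (1) fails. By (2.2), along a subsequence there are $\delta>0$ and $L_d\to\infty$ with $L_d\le d$ and $\pi_d(\ell\ge3L_d)\ge\delta$. Pass to a further subsequence on which $\pi_d(\ell\le2L_d)$ converges to some $\eta$.

If $\eta=0$, take $f_d$ from Lemma 4.4. If $\eta>0$, take $f_d=\min\{1,(\ell/L_d-2)_+\}$. In this case $\operatorname{Var}f_d\ge\delta\eta-o(1)$, and $\mathcal E(f_d)\le2/L_d^2$ by (4.4). In both cases the variances stay bounded below while $\mathcal E(f_d)\to0$. By (2.3), both (2) and (4) fail.

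It remains to show that (1) implies (2) and (3). Fix $\delta\in(0,1)$. By (2.2), there is $M\ge1$ such that $p=\min(\pi_\gamma,M)$ has $\int p\,d\omega\ge1-\delta$ for all large $d$. Let $Q$ be the law of the first proposed angle. Keep only the moves accepted at this proposal, and use $\min(\pi_\gamma(z),\pi_\gamma(z'))\ge p(z)p(z')/M$. For $|f|\le1$, this gives
$$\mathcal E(f)\ge\frac1M\int\big[\langle pf^2,A_\theta p\rangle-\langle pf,A_\theta(pf)\rangle\big]Q(d\theta),$$
and the integrand is non-negative.

By (4.1) and $\|p\|_2^2\le M$, the integrand is within $2M(|\cos\theta|+d^{-1/2})$ of
$$\frac12\iint p(z)p(z')\big(f(z)-f(z')\big)^2d\omega\,d\omega\ \ge\ \operatorname{Var}_\pi f-4\delta.$$
For the SSS, $Q$ is uniform. For the SRW with $h=1$, $\cos\theta\to0$ in probability under $Q$. In both cases $Q(|\cos\theta|\le\delta/M)$ is bounded below for large $d$. So there is a constant $K_\delta$ such that, for all large $d$ and all $|f|\le1$,
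$$\operatorname{Var}_\pi f\le K_\delta\,\mathcal E(f)+8\delta.$$

Apply this to $g_j=j^{-1}\sum_{k<j}P^kf$, where $P$ is the transition kernel. We have $|g_j|\le1$ and $\mathcal E(g_j)=j^{-1}\mathbb E_\pi[g_j(f-P^jf)]\le2/j$. Hence
$$\operatorname{Var}(\widehat f_t)\le\frac2{t^2}\sum_{j\le t}j\operatorname{Cov}_\pi(f,g_j)\le\frac2{t^2}\sum_{j\le t}j\sqrt{8\delta+2K_\delta/j}.$$
Let $d\to\infty$, then $t\to\infty$, and finally $\delta\to0$. ∎

## 5. Examples

### 5.1. Product Targets

In [3], iid targets motivate the choice of parameters: matching their moments places the mass near the equator. This does not suffice for the blessing, and no other choice does either, unless the target is Gaussian.

**Lemma 5.1** (Distance from Every MtD). *Let $g$ be a non-Gaussian density on $\mathbb R$. There are $\alpha<1$ and $d_0$, depending only on $g$, with the following property. If $d\ge d_0$ and the first $m$ coordinates of a density $p$ on $\mathbb R^d$ have law $g^{\otimes m}$, then $\int\sqrt{pq_\gamma}\le\alpha^m$ for every $\gamma$.*

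*Proof.* The square root of the $\mathcal N(a,s^2)$ density tends weakly to zero in $L^2(\mathbb R)$ as $(a,\log s)$ leaves compact sets. The supremum of $\int\sqrt{gq}$ over Gaussian densities $q$ is therefore attained, and so is less than one.

Student densities converge to the Gaussian in Hellinger distance as their DoF grow, and this distance is affine invariant. So for some $\alpha<1$ and $d_0$, we have $\int\sqrt{gq}\le\alpha$ for every Student density $q$ with at least $d_0$ DoF, whatever its location and scale.

By Cauchy–Schwarz, passing to the first $m$ coordinates can only increase $\int\sqrt{pq_\gamma}$. Under $q_\gamma$, the conditional law of $x_k$ given $x_{1:k-1}$ is a Student law with $d+k-1$ DoF. Integrating out $x_m,\dots,x_1$ in turn gives a factor of at most $\alpha$ each time. ∎

**Corollary 5.2** (Product Targets). *Let $\pi=g^{\otimes d}$, with $g$ positive, continuous and non-Gaussian. For some $c_g>0$ and all large $d$:*

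- *the SRW and SSS have $\mathcal C\ge c_gd$ for all parameters;*
- *every scheme satisfying Assumption 3.3 has $\liminf_t t\,\mathbb E\|\widehat F_t-\pi(F)\|^2\ge c_gd$;*
- *if $g$ is continuously differentiable, the SBPS has $\mathcal C\ge c_g\sqrt d$ for all parameters.*

*Proof.* Lemma 5.1 gives $H\ge d\log(1/\alpha)$. Apply Theorems 3.2 and 3.4. ∎

### 5.2. Spherically Symmetric Targets

**Corollary 5.3** (Spherical Targets). *Consider the SSS, or the SRW with $h=1$, on positive continuous spherically symmetric targets $\pi_d$.*

*(a) Some parameters make it dimension-free if and only if, for some $s_d>0$, the laws of $\|X\|/s_d$ are contiguous to those of $\chi_d$.*

*(b) For the MtD with $\nu_d$ DoF, this happens if and only if $\liminf\nu_d/d>0$.*

*(c) For $\pi_d=\phi_d$ or $\pi_d=q_{\gamma_0}$, given parameters make it dimension-free if and only if $\|\mu_d\|$ and $\sum_i\log^2\rho_i$ are bounded, where $\rho_i$ are the eigenvalues of $\Sigma_d/d$.*

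*Proof.* If $R$ has eigenvalues $\rho_i$, the Hellinger affinity of $\mathcal N(0,I)$ and $\mathcal N(\mu,R)$ is
$$\exp\big(-\tfrac14\mu^T(I+R)^{-1}\mu\big)\prod_i\cosh\big(\tfrac12\log\rho_i\big)^{-1/2}.$$
It is bounded below exactly when $\|\mu\|$ and $\sum_i\log^2\rho_i$ are bounded. In that case both relative entropies are bounded, so the two sequences are mutually contiguous. Otherwise they are asymptotically singular along a subsequence, and no sequence is contiguous to both. Together with Theorem 3.1 and (2.1), this proves (c).

For (a), suppose that $\pi_d\triangleleft\mathcal N(\mu,R)$. By symmetry, $\pi_d$ is contiguous to every sequence of orthogonal images of these Gaussians. Using the map $x\mapsto-x$ and the previous paragraph, $\mu^TR^{-1}\mu$ is bounded. Hence $\pi_d\triangleleft\mathcal N(0,R)$.

Next use the map that reverses the ordered eigenbasis of $R$. It shows that $\sum_i\log^2(\rho_i/\rho_{d+1-i})$ is bounded. A median eigenvalue $s_d^2$ lies between each such pair, so $\pi_d\triangleleft\mathcal N(0,s_d^2I)$. For spherically symmetric laws, this is equivalent to contiguity of the radial laws. Theorem 3.1 now gives both directions of (a).

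For (b), $\log\|X\|$ is a constant plus the difference of independent copies of $\log\chi_d$ and $\log\chi_{\nu_d}$. The variable $\log\chi_\nu$ has density at most $C\max(1,\sqrt\nu)$, and variance at most $C/\nu$ when $\nu\ge1$. If $\liminf\nu_d/d=0$, then no centring makes $\sqrt d\log\|X\|$ tight, so the condition in (a) fails. Otherwise, the centred variables are tight and have uniformly bounded densities. They are then contiguous to $\sqrt d\log(\chi_d/\sqrt d)$, whose densities converge locally uniformly to a Gaussian density. ∎

Spherical symmetry alone is thus not enough: the relative thickness of the radial shell must be of order $d^{-1/2}$. Part (c) also bears on the experiment in [3, Section 5.1], where the parameters are estimated from $N$ independent Gaussian vectors. For $N\ge2d$, the sum $\sum_i\log^2\rho_i$ is then typically of order $d^2/N$.

## 6. Discussion

For the SRW and SSS, the blessing of dimensionality is a property of targets contiguous to Gaussians. For other targets, the cost is bounded below by the distance from the Student family, and Theorem 3.5 shows that the order of each bound is the best possible. These results concern stationary or long-run behaviour. They do not conflict with the ability of stereographic algorithms to return quickly from the tails. Nor do we claim that the bounds give the true cost for every target.

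Several questions remain.

*Frequent Adaptation:* When $\beta\le1$, the error made at the adaptation times is no longer negligible in the proof of Theorem 3.4. We do not know whether a practical rule can exploit it.

*Adaptive SBPS:* Theorem 3.2(b) holds at every parameter, but we have no counterpart of Theorem 3.4 for the SBPS. Our argument uses reversibility to pass from slow movement to large asymptotic variance.

*When to Use Gradients:* The targets in Theorem 3.5 concentrate near one smooth constraint. It would be useful to know which statistical models share their quadratic gain.

## Appendix A: Proof of Theorem 3.2(b)

We may assume that $D_\gamma\ge4$ and $\mathcal C<\infty$. Then
$$b=\mathbb E\xi_+\int\|\nabla\pi_\gamma\|\,d\omega\ \ge\ \frac c{\sqrt d}\int\|\nabla\pi_\gamma\|\,d\omega. \tag{A.1}$$
In particular $\pi_\gamma\in W^{1,1}(\mathbb S^d)$, since a single point is removable when $d\ge2$.

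Let $f$ be an indicator and take $t=4\tau$. Then $\operatorname{Var}(\widehat f_t)\le\frac14\operatorname{Var}_\pi f$, so the triangle inequality gives
$$\operatorname{Var}_\pi f\le4\,\mathbb E\big(\widehat f_t-f(Z_0)\big)^2\le\frac4t\int_0^t\mathbb E|f(Z_s)-f(Z_0)|\,ds.$$
Integrate this over the superlevel sets of a continuously differentiable function $\Psi$. With $\widetilde Z$ an independent copy of $Z$, stationarity gives
$$\mathbb E|\Psi(Z)-\Psi(\widetilde Z)|\le16\,\tau\,\mathbb E|V\cdot\nabla\Psi(Z)|. \tag{A.2}$$

Take $\Psi=\ell$, and let $L$ be a median of $\ell$. Then $|D_\gamma-L|\le32\tau b\le32\,\mathcal C$. If $L<D_\gamma/2$ we are done, so assume that $L\ge D_\gamma/2\ge2$.

By the spherical isoperimetric inequality [2], a set of $\omega$-measure $v\le1/2$ has perimeter at least $cv\sqrt{d\log(1/v)}$. The coarea formula and the bound $\omega(\pi_\gamma>s)\le1/s$ give
$$\int\|\nabla\pi_\gamma\|\,d\omega\ge c\sqrt{dL}\int_{e^{L/2}}^\infty\omega(\pi_\gamma>s)\,ds\ge c\sqrt{dL}\,(1-e^{-L/2})\,\pi(\ell\ge L).$$
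Hence $b\ge c\sqrt{D_\gamma}$, which finishes the proof if $\tau\ge1/64$.

Suppose that $\tau<1/64$. Apply (A.2) to $\Psi(z)=\zeta\cdot z$ and average over a standard Gaussian vector $\zeta$. This gives $\mathbb E\|Z-\widetilde Z\|\le16\tau$. So for some $a\in\mathbb S^d$, the function $r(z)=\|z-a\|$ has $\mathbb E_\pi r\le16\tau$. It satisfies $\|\nabla r\|\le1$ and
$$\Delta r=(d-1)\Big(\frac1r-\frac r2\Big)-\frac r4\ \ge\ (d-1)\Big(\frac1r-1\Big)-\frac12.$$
Integrate by parts against smooth non-negative approximations of $\pi_\gamma$. Fatou's lemma and Jensen's inequality then give
$$\int\|\nabla\pi_\gamma\|\,d\omega\ge\mathbb E_\pi\Delta r\ge\frac d{64\tau}.$$
By (A.1), $\mathcal C\ge b\tau\ge c\sqrt d$. ∎

## Appendix B: Proof of Theorem 3.5

We construct a target for which $H\ge cm$ and $D_{\gamma_0}\le Cm$. Theorem 3.2 then gives all the lower bounds, and we prove the upper bounds at $\gamma_0$. Throughout, $m_0$ is sufficiently large.

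### B.1. The Target

Fix a non-zero smooth odd function $\psi_0$ supported in $[-1,1]$. Take it small enough that $\psi=\log(1+\psi_0)$ satisfies $|\psi'|,|\psi''|\le1/40$. Then $g=e^\psi\phi_1$ is a non-Gaussian density with second moment one. Put $I=\int\psi g$ and $J=\int\psi'^2g>0$. Parity and integration by parts give
$$\int u\psi'(u)g(u)\,du=0,\qquad\int\psi''g=-J. \tag{B.1}$$

On $\mathbb S^d$, write $u_i=\sqrt n\,z_i$ and define
$$S=\sum_{i\le m}\psi(u_i),\qquad G=2(S-mI),\qquad U=\log\cosh G,\qquad\pi_{\gamma_0}\propto e^{-U}.$$
Since $U$ is smooth on the whole sphere, $\pi(x)(1+\|x\|^2)^d$ is bounded, and $\nabla\log\pi(x)=-2dx/\|x\|^2+\mathcal O(\|x\|^{-2})$ as $\|x\|\to\infty$. These two facts give the tail conditions of [3].

For a unit tangent vector $v$,
$$\nabla^2S(v,v)=\sum_{i\le m}\big[n\psi''(u_i)v_i^2-u_i\psi'(u_i)\big]. \tag{B.2}$$
So $\|\nabla^2G\|_{\rm op}\le d/4$, and also $\|\nabla G\|^2\le nm$. The sphere has Ricci curvature $d-1$, and therefore
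$$\mathrm{Ric}+\nabla^2U\ \ge\ \frac d2\,\mathrm{Id}+\operatorname{sech}^2(G)\,\nabla G\otimes\nabla G. \tag{B.3}$$

We use three standard consequences of a curvature lower bound $d/2$ [2]:

- $\operatorname{Ent}_\pi(w^2)\le\frac4d\,\mathbb E_\pi\|\nabla w\|^2$ for smooth $w$;
- a 1-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-dr^2/4}$;
- if $E_1,E_2$ are at distance at least $r$, the complement of their union has mass at least $cr\sqrt d\min(\pi(E_1),\pi(E_2))$.

**Lemma B.1** (Properties of the Target). *We have $D_{\gamma_0}\le Cm$ and $H\ge cm$. Moreover, $\Xi=(\|\nabla G\|^2-|\Delta G|)/(nm)$ satisfies $|\Xi|\le C$ and $\pi(\Xi<J)\le e^{-cm}$.*

*Proof.* Multiplying the argument of a fixed smooth compactly supported function by $r>0$ changes its value by $\mathcal O(|\log r|)$. We use this repeatedly.

Let $Y\in\mathbb R^n$ be standard Gaussian under $\mathbb P_0$, and have density $g^{\otimes m}\otimes\phi_{n-m}$ under $\mathbb P_1$. Put $\widehat Y=Y/\|Y\|$ and $S_Y=\sum_{i\le m}\psi(Y_i)$, so that $d\mathbb P_1/d\mathbb P_0=e^{S_Y}$. By Chebyshev's inequality, for a suitable $C$, the event $\Omega=\{|\log(\|Y\|^2/n)|\le C/\sqrt n\}$ has probability at least $3/4$ under both measures. On $\Omega$ we have $|S(\widehat Y)-S_Y|\le C\sqrt m$. Also $\mathbb P_1(|S_Y-mI|\le C\sqrt m)\ge3/4$. Hence
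$$\int e^{-U}d\omega=\mathbb E_1\big[e^{-S_Y}\operatorname{sech}G(\widehat Y)\big]\ge e^{-mI-C\sqrt m}.$$
Since $\operatorname{sech}(2s)\le2e^s$ for all real $s$,
$$\pi_{\gamma_0}\le e^{S+C\sqrt m}. \tag{B.4}$$
In particular, $D_{\gamma_0}\le Cm$.

To bound $H$, let $E=\{|z_n|\le\eta\sqrt{m/d}\}$ with $\eta\le1/2$. The target is symmetric in $z_n$, so $\pi(E^c)\le2e^{-\eta^2m/4}$. We have $u_i=x_i(1-z_n)\sqrt{n/d}$ and $\|x\|^2/d=(1+z_n)/(1-z_n)$. Thus (B.4) and (2.1) give
$$\pi\le e^{C\eta m+C\sqrt m}\;g^{\otimes m}\otimes\phi_{d-m}\quad\text{on }E.$$
By Cauchy–Schwarz on $E^c$ and Lemma 5.1 on $E$, for every $\gamma$,
$$\int\sqrt{\pi q_\gamma}\le\sqrt2\,e^{-\eta^2m/8}+e^{C\eta m+C\sqrt m}\alpha^m.$$
Choosing $\eta$ to be a small constant gives $H\ge cm$.

Finally, with all sums over $i\le m$,
$$\|\nabla S\|^2=n\sum\psi'(u_i)^2-\Big(\sum u_i\psi'(u_i)\Big)^2,$$
$$\Delta S=\sum\big[(n-u_i^2)\psi''(u_i)-d\,u_i\psi'(u_i)\big].$$
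So $|\Xi|\le C$. Suppose that the averages of $\psi'^2$, $u\psi'$ and $\psi''$ over $u_1,\dots,u_m$ are within a small constant of their means under $g$. By (B.1), $\Xi$ is then close to $4J-2J$, and so is at least $J$.

Under $\mathbb P_0$, the direction $\widehat Y$ is uniform and independent of $\Omega$. Hence (B.4) gives
$$\pi(\Xi<J)\le e^{C\sqrt m}\,\mathbb P_1\big(\Xi(\widehat Y)<J,\ \Omega\big).$$
On $\Omega$, the three averages are within $C/\sqrt n$ of the corresponding averages over $Y_1,\dots,Y_m$. Hoeffding's inequality therefore bounds the last probability by $6e^{-cm}$. ∎

### B.2. Upper Bounds for the SRW and SSS

Let $K$ be the reversible kernel which draws an SRW proposal and accepts it only if the whole arc leading to it lies in the slice. Clearly $\mathcal E_K\le\mathcal E_{\rm SRW}$.

If $K$ moves from $z$ to $z'$, then by (P3) the SSS outputs from these two points can be taken to be the same point $z''$. We have
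$$(f(z)-f(z'))^2\le2(f(z)-f(z''))^2+2(f(z')-f(z''))^2.$$
Since (P1) also holds for $K$, integrating gives $\mathcal E_K\le4\mathcal E_{\rm SSS}$. By (2.3), it suffices to show that $K$ has spectral gap at least $c/m$. We use the conductance argument of [16], with $h=c_0/\sqrt{dm}$ for a small constant $c_0$.

First we bound the rejection probability. Along a great circle started at $(z,v)$, we have $v_i=z_i(s)\sin s+v_i(s)\cos s$. Only coordinates with $|u_i(s)|\le1$ contribute to (B.2). For these coordinates and $|s|\le1$, we get $nv_i(s)^2\le C(1+nv_i^2)$. Hence, for $0\le\theta\le1$,
$$\sup_{|s|\le\theta}|U(z(s))-U(z)|\le\theta\,|v\cdot\nabla G(z)|+C\theta^2\big(m+n\|v_{1:m}\|^2\big).$$
The proposed angle is independent of $v$ and has second moment at most $h^2d$. From every $z$, the rejection probability is therefore at most $C(c_0+c_0^2)\le1/8$.

Next we compare nearby proposals. The proposal density at geodesic distance $\theta<\pi/2$ is proportional to
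$$k(\theta)=e^{-\tan^2\theta/(2h^2)}(\cos\theta)^{-n},$$
and it vanishes smoothly at $\pi/2$. Its derivative with respect to the starting point, in a unit direction, has $L^1$ norm
$$\mathbb E|\xi|\;\mathbb E\big|(\log k)'(\arctan(h\chi_d))\big|\le d^{-1/2}\,\mathbb E\big[h^{-1}\chi_d(1+h^2\chi_d^2)+nh\chi_d\big]\le C/h.$$
So $\|K(z,\cdot)-K(z',\cdot)\|_{\rm TV}\le1/2$ whenever $z,z'$ are within distance $ch$.

Given a set $E$, let
$$E_1=\{z\in E:K(z,E^c)<1/4\},\qquad E_2=\{z\in E^c:K(z,E)<1/4\},$$
and let $E_3$ be the rest of the sphere. The sets $E_1,E_2$ are at distance at least $ch$. Either $E_3$ contains half the mass of $E$ or of $E^c$, or isoperimetry applies with $\pi(E_1)\ge\pi(E)/2$ and $\pi(E_2)\ge\pi(E^c)/2$. In both cases,
$$\pi(E_3)\ge ch\sqrt d\,\min(\pi(E),\pi(E^c)).$$
The stationary flow out of $E$ is at least $\pi(E_3)/8$, so the conductance is at least $ch\sqrt d$. The spectral gap of a reversible kernel is at least a constant times its squared conductance [14]. The gap of $K$ is therefore at least $ch^2d$, which is of order $1/m$.

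### B.3. Upper Bound for the SBPS

Take $\lambda_{\rm ref}=1$. The bounce rate satisfies $b\le d^{-1/2}\sup\|\nabla G\|\le C\sqrt m$, so it suffices to prove $\tau\le C$. By density, we need only consider smooth $f$ with $\pi(f)=0$ and $\pi(f^2)=1$. Below, $\|\cdot\|_2$ is the $L^2$ norm under the stationary law.

As in hypocoercivity arguments [8, 1, 15], let $\varphi$ be a smooth solution of
$$\Delta\varphi-\nabla U\cdot\nabla\varphi=f,$$
and put $w=\nabla G\cdot\nabla\varphi$. The integrated Bochner formula and (B.3) give
$$\mathbb E_\pi\Big[\|\nabla^2\varphi\|^2+\frac d2\|\nabla\varphi\|^2+\operatorname{sech}^2(G)\,w^2\Big]\le1. \tag{B.5}$$
Cauchy–Schwarz would give only $\|w\|_2\le C\sqrt m$. The gain comes from the next estimate.

**Lemma B.2** (Derivative Across the Constraint). *We have $\|w\|_2\le C$.*

*Proof.* By (B.5) and the bounds on the derivatives of $G$, we have $\mathbb E_\pi\|\nabla w\|^2\le Cnm$. Apply the identity $\mathbb E_\pi\operatorname{div}X=\mathbb E_\pi[X\cdot\nabla U]$ to the vector field $X=w^2\nabla U$. This gives
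$$\begin{aligned}\mathbb E_\pi\big[w^2(\|\nabla G\|^2-\tanh(G)\Delta G)\big]={}&2\,\mathbb E_\pi\big[\operatorname{sech}^2(G)w^2\|\nabla G\|^2\big]\\&+2\,\mathbb E_\pi\big[w\tanh(G)\nabla w\cdot\nabla G\big].\end{aligned}$$
Dividing by $nm$, we obtain $\mathbb E_\pi[\Xi w^2]\le2+C\|w\|_2$.

Let $E=\{\Xi<J\}$. By Lemma B.1, $\mathbb E_\pi e^{cm\mathbf 1_E}\le2$. The variational formula for entropy and the log-Sobolev inequality give
$$cm\,\mathbb E_\pi[w^2\mathbf 1_E]\le\operatorname{Ent}_\pi(w^2)+\|w\|_2^2\log2\le Cm+\|w\|_2^2.$$
Since $J\le\Xi+C\mathbf 1_E$, it follows that
$$J\|w\|_2^2\le C+C\|w\|_2+\frac Cm\|w\|_2^2.$$
This proves the lemma for $m\ge m_0$. ∎

Let $\mathcal L$ be the generator of the SBPS, and let $\Pi$ average over the velocity. Put $\mathbf n=\nabla U/\|\nabla U\|$, with $\mathbf n=0$ at critical points, and $\Phi(z,v)=d\,(v\cdot\nabla\varphi)$. Then
$$\mathcal L\Phi=d\,\nabla^2\varphi(v,v)-2d\,(v\cdot\mathbf n)_+^2\tanh(G)\,w-\Phi.$$
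Averaging over $v$ gives $\Pi\mathcal L\Phi=f$, so $k=\mathcal L\Phi-f$ satisfies $\Pi k=0$.

Given $z$, the variance of $d\,\nabla^2\varphi(v,v)$ is at most $2\|\nabla^2\varphi\|^2$. Also $\mathbb E(2d\xi_+^2)^2\le6$ and $\|\Phi\|_2^2=d\,\mathbb E_\pi\|\nabla\varphi\|^2\le2$. By (B.5) and Lemma B.2, $\|k\|_2\le C$.

The event rates are bounded, so Dynkin's formula gives
$$\int_0^tf(Z_s)\,ds=\Phi(Z_t,V_t)-\Phi(Z_0,V_0)-N_t-\int_0^tk(Z_s,V_s)\,ds, \tag{B.6}$$
where $N_t$ is a martingale. Summing the squared jumps at refreshments and bounces,
$$\begin{aligned}t^{-1}\mathbb EN_t^2&=2\|\Phi\|_2^2+4d^2\,\mathbb E\xi_+^3\;\mathbb E_\pi\big[\|\nabla U\|(\mathbf n\cdot\nabla\varphi)^2\big]\\&\le4+C\sqrt d\;\mathbb E_\pi\big[|w|\,\|\nabla\varphi\|\big]\le C.\end{aligned}$$

For the last term of (B.6) we use a standard estimate [13, Chapter 2], whose proof is short. The SBPS without refreshment has the same stationary law [22], and refreshment is a bounded perturbation of its generator. Hence $\langle r,\mathcal Lr\rangle\le-\|r-\Pi r\|_2^2$ for all $r$ in the domain of $\mathcal L$. Put
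$$r_s=\int_0^se^{u\mathcal L}k\,du,\qquad A=\int_0^t\langle r_s,k\rangle\,ds,$$
so that $\partial_sr_s=\mathcal Lr_s+k$. Integrating the derivative of $\|r_s\|_2^2$ gives $\int_0^t\|r_s-\Pi r_s\|_2^2\,ds\le A$. Since $\Pi k=0$, Cauchy–Schwarz gives $A\le\|k\|_2\sqrt{tA}$. Thus
$$\mathbb E\Big(\int_0^tk(Z_s,V_s)\,ds\Big)^2=2A\le2t\|k\|_2^2\le Ct.$$

Substituting these bounds in (B.6), we get $t\operatorname{Var}(\widehat f_t)\le C$ for $t\ge1$. For $t<1$, the same bound follows from $\operatorname{Var}(\widehat f_t)\le1$. Hence $\tau\le C$ and $\mathcal C_{\rm SBPS}\le C\sqrt m$.

It remains to count gradient evaluations when $m=d$. Between events, $V\cdot\nabla G$ changes at speed at most $d/4$. At each event, and at each multiple of $d^{-1/2}$, reset a dominating rate to $|V\cdot\nabla G|+\sqrt d/4$. This bounds the bounce rate until the next reset, so thinning simulates the process exactly. The dominating rate never exceeds the current value of $|V\cdot\nabla G|+\sqrt d/2$, whose stationary mean is at most $C\sqrt d$. Resets and candidate events together therefore need an expected $\mathcal O(\sqrt d)$ evaluations of $G$ and $\nabla G$ per unit time. Since $\tau\le C$, this completes the proof. ∎
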